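# On the Learnability of Deep Convolutional Arithmetic Circuits: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Sharir and Shashua showed that almost every deep convolutional arithmetic circuit computes a function that a shallow circuit can realize only at exponential size. Their theorem does not say whether such functions can be found from data. We prove that typical ones can, in the following setting. The network has $N$ independent input vectors, $\log_2N$ hidden layers and $r$ channels in every layer. Its weights, shared or not, are arbitrary bounded values perturbed by Gaussian noise of constant size. For constant $r$, we recover its function in polynomial time from random examples with real-valued labels. The inputs may be Gaussian, or follow any known densities that are bounded below near the origin and meet a mild moment condition. For arbitrary $r$ and complex Gaussian inputs, a second algorithm runs in time $N^{O(\log r)}$. Both tolerate multiplicative label noise, and both work with the logarithm of the label's magnitude. We also show that correlational queries need exponential resources on Gaussian weights, and that general statistical queries need them on certain exceptional weights.

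## 1 Introduction

Expressive power explains the usefulness of depth only if the functions that need depth can also be learned. Cohen, Sharir and Shashua (2016) settled the expressive side for convolutional arithmetic circuits, which are convolutional networks with linear activation and product pooling. A deep circuit with $N$ inputs and $r$ channels has $O(Nr^2)$ weights. Outside a set of weights of measure zero, a shallow circuit needs $r^{N/2}$ channels to compute the same function. Their result concerns typical weights, and so suggests a matching computational question: *can a typical deep circuit be learned efficiently from random examples?*

There are reasons to expect a negative answer. The target is a polynomial of degree $N$, and under Gaussian inputs it is orthogonal to every polynomial of lower degree. Linear regression on its coefficients involves $r^N$ unknowns. The efficient methods known for this tensor format choose the points at which the function is evaluated. For ReLU networks, perturbing the weights does not remove cryptographic hardness even at depth three (Daniely et al., 2023a). To our knowledge, no algorithm running in time subexponential in $N$ was known for the present problem, even with $r=2$.

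We give a positive answer for networks of equal widths with independent inputs. Our main result (thm. 1) states that *for constant $r$, a deep circuit with randomly perturbed weights is learnable in polynomial time*, from real-valued labels and under a known input distribution such as the Gaussian. A generalization (thm. 2) covers all widths when the inputs are complex Gaussian. For depth $L=\log_2N$ it runs in time $r^{O(L)}$, whereas merely writing down an equivalent shallow circuit takes $r^{2^{L-1}}$ channels.

The algorithms rest on one observation. A pooling node multiplies two feature vectors channel by channel. If their supports are disjoint the product is zero, and then so is the output of the network, whatever the other layers do. Each node therefore leaves a trace in $\log|y|$, where $y$ is the label, and the remaining nodes mask this trace only by noise of polynomial variance. The technical work is to read the trace while the layers above are unknown, and to keep errors from compounding on the way up.

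Sec. 2 fixes notation and sec. 3 defines the learning problem. Sec. 4 states the theorems and sketches their proofs, and sec. 5 concludes. Complete proofs are in app. A, and earlier work is discussed in app. B.

## 2 Preliminaries

We write $\circ$ for the entrywise product, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The condition number of a matrix is $\operatorname{cond}(A)=\|A\|/\sigma_{\min}(A)$. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. Running times are in the real arithmetic model, with elementary functions and standard matrix factorizations available.

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $F$ of degree at most $d$ satisfies $\Pr(|F|\le t\|F\|_{L^2})\le Cd\,t^{1/d}$ under any log-concave probability measure. Together with Jensen's inequality, it gives an absolute constant $C_0$ such that for $d\le8$,

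$$\big|\,\mathbb E\log|F|-\log\|F\|_{L^2}\big|\le C_0. \tag{1}$$

A *statistical query* (Kearns, 1998) returns $\mathbb E\,\varphi(x,y)$, for a chosen $\varphi$ with $|\varphi|\le1$, up to an adversarial error called the tolerance. A *correlational query* does the same for $\mathbb E[\varphi(x)y]$, with $\|\varphi\|_{L^2}\le1$.

## 3 Convolutional Arithmetic Circuits as Targets

### 3.1 The Deep Network

Let $N=2^L$, with $L\ge2$ and $r\ge2$. Place the inputs $x_1,\dots,x_N\in\mathbb R^r$ at the leaves of a complete binary tree. Leaves have height $0$. Every node $v$ carries a matrix $A_v\in\mathbb R^{r\times r}$, except the root, which carries a row $A_{\rm root}=w^\top$. For a leaf $i$, a node $v$, and a node $u$ with left child $a$ and right child $b$, set

$$z_i=x_i,\qquad h_v=A_vz_v,\qquad z_u=h_a\circ h_b,\qquad f(x)=h_{\rm root}. \tag{2}$$

This is the *HT model* of Cohen, Sharir and Shashua with one output and equal widths, $M=r_0=\dots=r_{L-1}=r$ in their notation. The $x_i$ are the outputs of their representation layer. The function is multilinear, $f(x)=\sum_d\mathcal A_{d_1\dots d_N}\prod_ix_{i,d_i}$, and eq. 2 is a Hierarchical Tucker decomposition of the coefficient tensor $\mathcal A$.

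### 3.2 Random Weights and Sharing

Fix a regularity parameter $R\ge1$. We call the weights *$R$-smooth* if two conditions hold:

- The families of matrices at different heights are independent.
- Each matrix has independent entries, with densities at most $R$ and mean absolute values at most $R$.

Matrices at the same height may depend on each other in any way. In particular they may be equal, which is weight sharing. Arbitrary weights in $[-1,1]$ with independent $\mathcal N(0,\sigma^2)$ perturbations, $\sigma\le1$, are $\max\{2,1/\sigma\}$-smooth.

### 3.3 Examples

The learner receives independent pairs $(x,y)$ with $y=\zeta f(x)$. The real noise variable $\zeta$ is independent of $x$, and satisfies $\mathbb E\zeta=1$, $\mathbb E\zeta^2\le R$ and $\mathbb E\log^4|\zeta|\le R$. The noiseless case is included.

We say that an algorithm *$(\epsilon,\delta)$-learns* the network if it outputs a network $\tilde f$ of the same architecture, with coefficient tensor $\tilde{\mathcal A}$, such that

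$$\|\tilde{\mathcal A}-\mathcal A\|_F\le\epsilon\|\mathcal A\|_F\qquad\text{and}\qquad\Pr_x\big(|\tilde f(x)-f(x)|\le\epsilon|f(x)|\big)\ge1-\epsilon .$$

This must hold with probability at least $1-\delta$ over the weights, the examples and the algorithm's coins. Throughout, $\epsilon,\delta\in(0,1)$. For standard Gaussian inputs the first condition is a relative $L^2$ guarantee.

## 4 Theorems of Network Learnability

**Theorem 1.** *Fix $r$ and $R$, and let the weights be $R$-smooth. Suppose that $x_1,\dots,x_N$ are independent, have known densities that are at least $1/R$ on the unit ball, and satisfy $\mathbb E\log^4\|x_i\|\le R$. Then the network can be $(\epsilon,\delta)$-learned with $(N/\epsilon\delta)^{C}$ examples and operations, where $C$ depends only on $r$ and $R$.*

Thm. 1 of Cohen, Sharir and Shashua states that $\mathcal A$ has CP-rank at least $r^{N/2}$ for Lebesgue almost all weights, with or without sharing. The CP-rank is the least number of channels in a shallow circuit computing $f$. Combining the two theorems gives the following.

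**Corollary 1.** *Fix $r\ge2$ and $\sigma\in(0,1]$. Take any HT model of width $r$ with weights in $[-1,1]$, shared or not, and add independent $\mathcal N(0,\sigma^2)$ noise to its free parameters. With probability one, a shallow circuit needs $r^{N/2}$ channels to realize the resulting function. Under standard Gaussian inputs, the function can be $(\epsilon,\delta)$-learned in time polynomial in $N/\epsilon\delta$.*

In the language of tensor analysis, a typical order-$N$ tensor of the form in eq. 2, with $r$ fixed, is recoverable in polynomial time from polynomially many random rank-1 measurements.

### 4.1 Proof Sketch

We learn the network from the bottom up. Suppose the features $z_a,z_b$ entering a node are approximately known. Each is a linear function of a single input vector once the other inputs are fixed. The linear map is a product of only $O(\log N)$ matrices, so its condition number is typically polynomial. Importance weights of polynomial size can therefore place $z_a$ and $z_b$ in small windows around any directions $p,q$ we choose.

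Now shrink both windows by a constant factor $T$. If $A_ap\circ A_bq=0$, the mean of $\log|y|$ drops by about $\log T$. If this product is far from zero, the mean hardly moves. The unknown remainder of the network cancels in the difference. A search then finds bases $(p_\alpha)$ and $(q_\alpha)$ for which all pairs $(p_\alpha,q_\beta)$ with $\alpha\ne\beta$ are zeros. Their dual bases are the rows of $A_a$ and $A_b$, up to order and scale.

Some nodes have condition numbers polynomial in $N$. Paying such a factor in every layer would cost $N^{\Theta(\log N)}$. We avoid this by letting the algorithm choose its window size separately at each node, and by bounding a fractional moment of the total amplification along each path of the tree.

### 4.2 Generalization

The search above is exponential in $r$. With complex inputs it can be replaced by linear algebra.

**Theorem 2.** *Let $r\ge2$ be arbitrary, let the weights be $R$-smooth, and let $x_1,\dots,x_N$ be independent standard complex Gaussian vectors. Then the network can be $(\epsilon,\delta)$-learned, by a network with complex weights, using $(rR)^{CL}/(\epsilon\delta)^C$ examples and operations. Here $C$ is an absolute constant.*

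The running time is polynomial for constant width and quasi-polynomial for polynomial width. The proof uses the symmetry $(h_a,h_b)\mapsto(Dh_a,D^{-1}h_b)$ of product pooling, where $D$ is diagonal. Correlating $\log|y|$ with explicit quartic polynomials yields a positive semidefinite form whose kernel consists of the generators of this symmetry. Diagonalizing a generator reveals the next layer. One least squares step then corrects all layers found so far.

### 4.3 Limits

The algorithms use the magnitudes of the labels, use them nonlinearly, and rely on randomness in the weights. For statistical query algorithms each of these is necessary.

**Theorem 3.** *Let the inputs be real standard Gaussian vectors.*

*(a) Let all weights be independent standard Gaussians, and let the label be $F=f/\|f\|_{L^2}$ or $F=\operatorname{sign}f$. Suppose an algorithm makes at most $r^{N/4}$ correlational queries of tolerance $r^{-N/4}$ and outputs a function of unit norm. For some valid answers, its output has correlation at most $r^{-N/4}$ with $F$, except with probability $2r^{-N/4}$.*

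*(b) Let $r=4$ and let $\zeta$ be uniform on $[0,2]$. There are $2^{N-1}$ networks with weights in $\{0,\pm1\}$ with the following property. A deterministic algorithm making $n$ statistical queries of tolerance $\tau\le1$ attains relative $L^2$ error $1/2$ on at most $1+32n/\tau^3$ of them, for some valid answers.*

When labels are signs, every statistical query reduces to a correlational one. Part (a) thus rules out efficient statistical query learning of the induced classifier from its labels.

## 5 Discussion

In the setting of sec. 3, randomizing the weights of a deep circuit has two effects. It puts the function beyond the exact reach of small shallow circuits, and it makes the function learnable. Thm. 3 adds that the form of supervision matters. For Gaussian weights of constant width, the magnitudes of the scores expose the hidden layers in polynomial time, while their signs are useless to an efficient statistical query learner.

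The results have definite limits. They assume equal widths, a known representation layer, independent inputs of known distribution, and noise that is multiplicative. The exponent in thm. 1 grows with $r$, and we do not prove thm. 2 for real inputs. Neither algorithm is gradient descent. It would be interesting to know whether gradient descent on a loss built from $\log|y|$ succeeds, and whether time polynomial in both $N$ and $r$ is achievable.

## Appendix A. Proofs

Set $\Gamma=(rR)^L/(\epsilon\delta)$, so that $N\le\Gamma$. We write $X\lesssim Y$ for $X\le\Gamma^CY$. Constants $C$ are absolute in the setting of thm. 2, and may depend on $r,R$ in the setting of thm. 1. Both theorems then assert a cost $\lesssim1$. Every estimation step uses fresh examples.

### A.1 Conditioning and Error Propagation

The *pivot* of a node $v$ is the input at its leftmost leaf. We have $z_v=J_v\cdot(\text{pivot})$, where $J_v$ does not depend on the pivot. Indeed $J_v=I$ at a leaf, and $J_u=\operatorname{diag}(h_b)A_aJ_a$. Define

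$$\kappa_v=\max\Big\{2,\ \operatorname{cond}(A_v),\ \frac{\|A_v\|}{\min_{\alpha,\beta}|(A_v)_{\alpha\beta}|}\Big\},\qquad k_v(x)=\kappa_v\,\frac{\|A_v\|\,\|z_v\|}{\min_\alpha|h_{v,\alpha}|}\ \ge\kappa_v .$$

Let $\mathcal M_j(x)$ be the maximum, over root-to-leaf paths, of the product of $k_v(x)$ over all nodes within distance $j$ of the path. Since $\operatorname{cond}(\operatorname{diag}h_v)\le k_v$, the Jacobian along any segment of such a path has condition number at most $\mathcal M_1$. This includes $J_v$ and $A_vJ_v$.

**Lemma 1.** *Let $v_1,\dots,v_n$ be nodes, repetitions allowed, with at most $m$ entries at each height. Let $x^1,\dots,x^n$ be fixed inputs containing no zero vector. Then $\mathbb E\prod_ik_{v_i}(x^i)^{1/8m}\lesssim1$, the expectation being over the weights.*

*Proof.* Condition on all heights below $v$. This fixes $z_v$, which is almost surely nonzero. The product of a row of $A_v$ with a fixed real or complex unit vector has modulus at most $t$ with probability at most $2R\sqrt r\,t$. To see this, condition on all entries except the one multiplying the largest coordinate.

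The bound applies to the entries of $A_v$, to the coordinates of $h_v/\|z_v\|$, and to the distance of a row from the span of the others. The least such distance is at most $\sqrt r\,\sigma_{\min}(A_v)$. Also $\Pr(\|A_v\|>t)\le r^2R/t$. Hence $\Pr(k_v>t)\le(rR)^Ct^{-1/4}$, and the conditional mean of $k_v^{1/8}$ is at most $(rR)^C$. Now integrate the heights from the top down, using Hölder's inequality within each height. ∎

There is a Frobenius analogue. Replace $z_v$ by the matrix $Z_v$ whose rows are the coefficient tensors of its coordinates. In the definition of $k_v$, replace $\|z_v\|$ by $\|Z_v\|_F$ and $|h_{v,\alpha}|$ by the norm of row $\alpha$ of $A_vZ_v$. Call the resulting path maximum $\mathcal M_1^F$. Lemma 1 still holds, as is seen by multiplying $A_vZ_v$ by a top right singular vector of $Z_v$.

By lemma 1 and Markov's inequality, with probability at least $1-\delta/4$ the weights satisfy

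$$\mathbb E_x\,\mathcal M_2(x)^{1/32}\lesssim1,\qquad\mathcal M_1^F\lesssim1,\qquad\mathbb E_{x,\zeta}\log^4|y|\lesssim1. \tag{3}$$

For the last bound, telescope the norms $\|z_v\|$ to get $\big|\log|f|-\sum_i\log\|x_i\|\big|\le\sum_v\big(|\log\|A_v\||+\log k_v\big)$. We assume eq. 3 from now on. It implies $\kappa_v\lesssim1$ for all $v$.

**Lemma 2.** *Take any real or complex network. For each internal node $u$, change every entry of its children's matrices by a relative amount at most $e_u$. Mark the new quantities by hats, and put*

$$E_u=\hat J_uJ_u^{-1}-I,\qquad d_u=\min\Big\{1,\ \max\big\{\|E_u\|,\ \max_\alpha|\hat z_{u,\alpha}/z_{u,\alpha}-1|\big\}\Big\},$$

*with $d=0$ at the leaves. Then $d_u\le K_u(e_u+d_a+d_b)$, where $K_u=(rk_ak_b)^C$ for an absolute integer $C$. Consequently $d_u\lesssim\mathcal M_1^C\max_ve_v$.*

*Proof.* We may assume $e_u,d_a,d_b<1$. Since $\|\hat A_a-A_a\|\le\sqrt r\,e_u\|A_a\|$, each coordinate of $h_a$ has relative error at most $k_a(2\sqrt r\,e_u+d_a)$. The same holds for $b$, and multiplying bounds the error in $z_u$. For the Jacobian, expand

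$$I+E_u=\operatorname{diag}(\hat h_b)\,\hat A_a(I+E_a)A_a^{-1}\operatorname{diag}(h_b)^{-1},$$

and use $\operatorname{cond}(A_a)\le k_a$ and $\operatorname{cond}(\operatorname{diag}h_b)\le k_b$. Unrolling the recursion gives the last claim. ∎

Frobenius norms multiply under tensor products. The same argument therefore bounds the relative errors of the rows of $Z_u$ in terms of $\mathcal M_1^F$.

**Copies.** Channels can be reordered and rescaled. For siblings $a,b$, choose monomial matrices $D_a,D_b$ with the same underlying permutation. Set $G_u=D_a\circ D_b$ at their parent, and $G=I$ at the leaves. The matrices $A^*_v=D_vA_vG_v^{-1}$ compute the features $G_vz_v$. We call them a *copy* of the target.

The learner holds matrices $\tilde A_v$ with unit rows, up to some height, and tildes denote the quantities they compute. These matrices have *error $e_u$ at $u$* if, for one common copy, the entries of $\tilde A_a,\tilde A_b$ are within relative distance $e_u$ of those of $A^*_a,A^*_b$.

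Suppose all errors are at most $1/2$. The rows of $A^*_v$ then have norms in $[2/3,2]$. Because $G_v$ is monomial, the rows of $A_vG_v^{-1}$ have norms within a factor $\kappa_v$ of one another. Therefore

$$\operatorname{cond}(D_v)\le3\kappa_v,\qquad\operatorname{cond}(G_u)\le9\kappa_a\kappa_b. \tag{4}$$

These bounds do not accumulate with height. Undoing the reordering and rescaling turns the learner's network into a perturbation of the target as in lemma 2, with $\tilde J_v=G_v(I+E_v)J_v$.

**Lemma 3.** *In the setting of either theorem there is a constant $C_*$ with the following property. Given matrices of error at most $\Gamma^{-C_*}$ at all heights below $L-1$, the learning task can be completed at cost $\lesssim1$, with failure probability at most $\delta/4$.*

*Proof.* Let $a,b$ be the children of the root and $g,g'$ their pivots. Then $f=z_a^\top Uz_b$ with $U=A_a^\top\operatorname{diag}(w)A_b$. Keep the examples for which $\operatorname{cond}(\tilde J_a)$ and $\operatorname{cond}(\tilde J_b)$ are below a threshold $\lesssim1$. By eq. 3, eq. 4 and lemma 2, the threshold can be set so that this has probability at least $1/2$. Over the kept examples, average

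$$\omega\,y\,\tilde J_a^{-\top}\,\bar g\,\bar g'^{\top}\tilde J_b^{-1}.$$

In the complex case $\omega=1$. In the real case $\omega$ is $(r+2)^2$ times the likelihood ratio that makes $g,g'$ uniform on the unit ball. Given the other inputs, the mean of this matrix is $G_a^{-\top}(I+E_a)^{-\top}U(I+E_b)^{-1}G_b^{-1}$. If $\|E_a\|,\|E_b\|\le1/2$, its second moment is $\lesssim\|G_a^{-\top}UG_b^{-1}\|^2$.

Fix a desired accuracy $\epsilon'=\Gamma^{-C}$, and then a sample size $\lesssim1$ for which Chebyshev's inequality gives that relative accuracy. If $C_*$ is large enough, eq. 3 and lemma 2 show that all these examples have $\|E_a\|,\|E_b\|\le\epsilon'$, except with probability $\delta/8$. The average $\tilde U$ then estimates $G_a^{-\top}UG_b^{-1}$ with relative error $\lesssim\epsilon'$.

Output $\tilde A_a=I$, $\tilde A_b=\tilde U$ and $\tilde w=(1,\dots,1)$. The same function is obtained from the perturbed target by keeping $A_a,w$ and replacing $A_b$ with $(A_a^\top\operatorname{diag}w)^{-1}G_a^\top\tilde UG_b$. This changes the entries of $A_b$ by relative amounts $\lesssim\epsilon'$. Lemma 2, its Frobenius analogue and eq. 3 give both guarantees once $\epsilon'$ is small enough. ∎

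### A.2 Proof of Theorem 1

The algorithm treats the nodes of heights $l=1,\dots,L-1$ in order. We describe the step at a node $u$ of height $l$, which produces $\tilde A_a$ and $\tilde A_b$.

Put $\tau=1/(100r^2)$ and $T=\exp((2C_0+2)/\tau)$. Let $t$ be the grandparent of $u$, or the root if $l=L-1$. Let $\mathcal N$ be the set of nodes of height $l-1$ below $t$. It contains $a,b$ and has at most eight members. Write $x'$ for all inputs other than the pivots of these nodes.

**Windows.** For $j\in\mathcal N$, let $\xi_j$ be independent and uniform on the unit ball. Given unit vectors $p,q$ and $\eta\in(0,1]$, put

$$\nu_a=p+\eta\xi_a,\qquad\nu_b=q+\eta\xi_b,\qquad\nu_j=\xi_j\quad(j\ne a,b).$$

Consider the distribution in which $x'$ keeps its law and the pivot of $j$ equals $\frac12\sigma_{\min}(\tilde J_j)\tilde J_j^{-1}\nu_j$. Each pivot is then uniform on an ellipsoid inside the unit ball.

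Let $\omega$ be the likelihood ratio of this distribution to the true one. Set $\omega=0$ unless $\operatorname{cond}(\tilde J_j)\le\Gamma_1$ for all $j\in\mathcal N$, where $\Gamma_1\lesssim1$ is fixed below. The learner can compute $\omega$, and $\omega\le C(\Gamma_1/\eta)^{8r}$. Define

$$\Psi(p,q,\eta)=\mathbb E[\omega\log|y|].$$

**The step.** Fix $\eta_0=\Gamma^{-C}$ and an $\eta_0$-net of the unit sphere. For all $p,q$ in the net and all $\eta\le1$ in $\{\eta_0,2\eta_0,4\eta_0,\dots\}$, estimate $\Psi(p,q,\eta)$ and $\Psi(p,q,\eta/T)$ to within $1$. The triple $(p,q,\eta)$ *passes* if the first estimate exceeds the second by at least $(1-3\tau)\log T$.

Consider all $\eta$ in the grid and all invertible $r\times r$ matrices $P,Q$ with columns $p_\alpha,q_\alpha$ in the net, such that $(p_\alpha,q_\beta,\eta)$ passes whenever $\alpha\ne\beta$. Choose the candidate minimizing $\eta/|\det P\det Q|$. Output $P^{-1}$ and $Q^{-1}$ with their rows normalized.

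Since $r$ is constant, the search costs $\lesssim1$. By eq. 3 and Chebyshev's inequality, $\lesssim1$ examples make all estimates at all nodes accurate, except with probability $\delta/4$.

Let $\mu_u$ be the product of $\kappa_v$ over the nodes of height at least $l-2$ in the subtree of $t$. There are at most $31$ such nodes.

**Lemma 4.** *There is an integer $C_1=C_1(r)$ for which the following holds. Suppose the estimates are accurate and all earlier errors are at most $1/2$. Let $\mathcal G$ be an event of $x'$, of probability at least $1-\tau$, on which*

$$\operatorname{cond}(\tilde J_j)\le\Gamma_1\ \text{ and }\ \|E_j\|\le\tfrac12\quad(j\in\mathcal N),\qquad\|E_a\|,\|E_b\|\le\Delta .$$

*If $\mu_u^{C_1}(\eta_0+\Delta)\le1/2$, then the output has error $e_u\le\mu_u^{C_1}(\eta_0+\Delta)$.*

*Proof.* Write $X\preccurlyeq Y$ for $X\le\mu_u^{C(r)}Y$.

*Step 1: the statistic measures a slope.* Given $x'$, the value of $f$ under the window distribution is a polynomial of degree at most $8$ in the $\xi_j$, almost surely nonzero. As $\xi_a,\xi_b$ are centered and independent, its $L^2$ norm $n(\eta)$ satisfies

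$$n(\eta)^2=n_0^2+n_1^2\eta^2+n_2^2\eta^4 .$$

Define $s(x')=\log_T\big(n(\eta)/n(\eta/T)\big)\in[0,2]$, and set $s=0$ where the threshold $\Gamma_1$ is violated. The noise contributes equally to the two values of $\Psi$. By eq. 1, the estimated difference divided by $\log T$ is within $\tau$ of $\mathbb Es$.

*Step 2: the rest of the network hides no channel.* Let $u'$ be the sibling of $u$, let $m$ be their parent, and let $m'$ be the sibling of $m$. If $l\le L-2$, then

$$f=W^\top\big(A_m(A_uz_u\circ h_{u'})\circ h_{m'}\big),$$

where $W\neq0$ depends only on inputs outside the subtree of $t$. Rescale the matrices to norm one. Choose $\gamma$ maximizing $|W_\gamma|$ and $\alpha$ maximizing $|(A_uz_u)_\alpha|$.

We can make $h_{u'}$ and $h_{m'}$ equal to the $\alpha$-th and $\gamma$-th standard basis vectors, using features $z_j$, $j\ne a,b$, of norm $\preccurlyeq1$. To do so, invert the matrices and feed the all-ones vector to one side of each pooling. Then $f=W_\gamma(A_m)_{\gamma\alpha}(A_uz_u)_\alpha$. So the norm of $f$, as a multilinear form in these $z_j$, is $\succcurlyeq\|W\|\|z_u\|$. The matching upper bound is immediate. If $l=L-1$, the same conclusion follows from $f=w^\top(A_uz_u\circ h_{u'})$.

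Under the window distribution, $z_j$ is a multiple of $(I+E_j)^{-1}G_j^{-1}\nu_j$, by a factor depending only on $x'$. Let $A^{x'}$ be $A_a(I+E_a)^{-1}G_a^{-1}$ with normalized rows, and let $A^0$ be the same matrix with $E_a=0$. Define $B^{x'},B^0$ from $b$ likewise. By eq. 4, on $\mathcal G$ these four matrices have inverses of norm $\preccurlyeq1$, and $\|A^{x'}-A^0\|,\|B^{x'}-B^0\|\preccurlyeq\Delta$. After dividing $n$ by a positive number depending only on $x'$, we thus have on $\mathcal G$

$$n_0\preccurlyeq\|A^{x'}p\circ B^{x'}q\|\preccurlyeq n_0,\qquad1\preccurlyeq n_1\preccurlyeq1,\qquad n_2\preccurlyeq1. \tag{5}$$

*Step 3: the true bases pass.* Normalize the columns of $(A^0)^{-1}$ and $(B^0)^{-1}$, and round them to the net. The resulting determinants have modulus $\succcurlyeq1$. For each pair $\alpha\ne\beta$, eq. 5 gives $n_0\preccurlyeq\eta_0+\Delta$ on $\mathcal G$. So there is a grid value $\eta\preccurlyeq\eta_0+\Delta$ with $n_0\le n_1\eta/T$ throughout $\mathcal G$. There $n(\eta/T)^2\le2n(\eta)^2/T^2$, which gives $s\ge1-\tau$. Hence $\mathbb Es\ge1-2\tau$, and the pair passes. The chosen candidate therefore satisfies

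$$\eta\le\frac{\eta}{|\det P\det Q|}\preccurlyeq\eta_0+\Delta. \tag{6}$$

*Step 4: the chosen pairs are common approximate zeros.* By eq. 5 and eq. 6, for $C_1$ large we have $n_2\eta\le n_1$ on $\mathcal G$. It follows that $s\le1+\tau$ on $\mathcal G$, and that $s\le\tau$ on the part of $\mathcal G$ where $n_0\ge n_1\eta$. If this part has probability $\pi_0$, then $\mathbb Es\le1+3\tau-\pi_0$. A passing pair has $\mathbb Es\ge1-4\tau$, so $\pi_0\le7\tau$. Since $7\tau r^2+\tau<1$, a single $x'\in\mathcal G$ has $n_0<n_1\eta$ for all the chosen pairs. For this $x'$, and some $\eta'\preccurlyeq\eta$,

$$|(A^{x'}P)_{\gamma\alpha}\,(B^{x'}Q)_{\gamma\beta}|\le\eta'\qquad\text{for all }\gamma\text{ and all }\alpha\ne\beta. \tag{7}$$

*Step 5: decoding.* Let $\sigma_P,\sigma_Q$ be the least singular values of $P,Q$. They are at least a constant times $|\det P|$ and $|\det Q|$. So $\chi:=r\eta'/(\sigma_P\sigma_Q)\preccurlyeq\eta_0+\Delta$ by eq. 6.

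Row $\gamma$ of $A^{x'}P$ has an entry of modulus at least $\sigma_P/\sqrt r$, and row $\gamma$ of $B^{x'}Q$ has one of modulus at least $\sigma_Q/\sqrt r$. As $\chi<1$, eq. 7 forces them into the same column $\pi(\gamma)$. The other entries of the former row are at most $\sqrt r\,\eta'/\sigma_Q$. Multiplying by $P^{-1}$, we find that row $\gamma$ of $A^{x'}$ is within $\chi$ of a multiple of row $\pi(\gamma)$ of $P^{-1}$. The same holds for $B^{x'}$ and $Q^{-1}$.

The lines spanned by the rows of $A^{x'}$ are at angles $\succcurlyeq1$, so $\pi$ is a permutation. Up to $\pi$ and signs, the output rows are thus within distance $\preccurlyeq\eta_0+\Delta$ of the rows of $A^0$ and $B^0$. All entries of $A^0,B^0$ have modulus $\succcurlyeq1$, which turns this into an entrywise relative bound. ∎

*Proof of theorem 1.* Let $c\in(0,1)$ be a small constant. For an internal node $v$ strictly below $u$, put $m_{v,u}=\mathbb E_x\prod K_{v'}(x)^c$, where $v'$ runs from $v$ up to the child of $u$. Define recursively

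$$Y_u=\mu_u^{cC_1}\Big(1+\frac2\tau\sum_{v}m_{v,u}Y_v\Big).$$

These quantities depend only on the target's weights. Expanding the recursion writes $Y_u$ as a sum over at most $N^2$ ascending chains of nodes ending at $u$. In the term of a chain, represent each factor $m_{v,v'}$ using an independent input. The segments of the chain are disjoint, and each $\mu$ involves at most five consecutive heights. Apart from a factor $(2r^C/\tau)^L$, the term is therefore an average over inputs of products of factors $k^c$ and $\kappa^c$, with a bounded number at each height. For $c$ small enough, lemma 1 gives $\mathbb EY_u\lesssim1$. So with probability at least $1-\delta/4$, all $Y_u\lesssim1$.

Using eq. 3 and eq. 4, fix $\Gamma_1\lesssim1$ such that $3\max_j\operatorname{cond}(G_j)\,\mathcal M_1(x)\le\Gamma_1$ with probability at least $1-\tau/4$. We prove by induction on height that $e_u^c\le\eta_0^cY_u$, provided $\eta_0=\Gamma^{-C}$ is small enough.

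Define $\Delta$ by $\Delta^c=\frac2\tau\mathbb E_x(d_a^c+d_b^c)$. Lemma 2, subadditivity of $t\mapsto t^c$ and the inductive hypothesis give

$$\Delta^c\le\frac2\tau\,\eta_0^c\sum_vm_{v,u}Y_v .$$

Hence $\big(\mu_u^{C_1}(\eta_0+\Delta)\big)^c\le\eta_0^cY_u$, which is at most $2^{-c}$ for small $\eta_0$.

By Markov's inequality, $\|E_a\|,\|E_b\|\le\Delta$ except with probability $\tau/2$. All earlier errors are $\lesssim\eta_0$, so by lemma 2 all $\|E_j\|\le1/2$ except with probability $\tau/4$. In that case $\operatorname{cond}(\tilde J_j)\le3\operatorname{cond}(G_j)\mathcal M_1$. Lemma 4 applies and completes the induction.

All errors are thus $\lesssim\eta_0$, and lemma 3 finishes the proof. ∎

### A.3 Proof of Theorem 2

For complex $r\times r$ matrices $X,Y$, define

$$\Phi_{X,Y}(g,g')=\big|g^*Xg-g'^*Yg'-\operatorname{tr}(X-Y)\big|^2-\|Xg\|^2-\|Yg'\|^2 .$$

**Lemma 5.** *Let $B$ be invertible and let $g,g'$ be independent standard complex Gaussian vectors. Then $\mathbb E\Phi_{X,Y}=0$, and*

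$$\mathcal Q_B(X,Y):=\mathbb E\big[\log|g^\top Bg'|^2\,\Phi_{X,Y}\big]=\mathbb E\,\frac{\operatorname{dist}\big((X^\top B-BY)g',\ \mathbb CBg'\big)^2}{\|Bg'\|^2}.$$

*Moreover $\mathcal Q_B\le r^C(\|X\|+\|Y\|)^2$. If $\operatorname{tr}X=\operatorname{tr}Y$, then*

$$\mathcal Q_B\ge\frac{\|B^{-1}X^\top B-Y\|_F^2}{(r+1)\operatorname{cond}(B)^2}.$$

*Proof.* For $t\in\mathbb C$, the density of $(e^{tX}g,e^{-tY}g')$ relative to that of $(g,g')$ is

$$\ell_t=|e^{-t\operatorname{tr}(X-Y)}|^2\exp\big(\|g\|^2-\|e^{-tX}g\|^2+\|g'\|^2-\|e^{tY}g'\|^2\big).$$

At $t=0$ we have $\partial_t\partial_{\bar t}\ell_t=\Phi_{X,Y}$, so $\mathbb E\Phi_{X,Y}=0$. Changing variables and integrating out $g$ gives

$$\mathbb E\big[\ell_t\log|g^\top Bg'|^2\big]=\mathbb E\log\|e^{tX^\top}Be^{-tY}g'\|^2+\text{const}.$$

A holomorphic curve $v(t)\neq0$ satisfies $\partial_t\partial_{\bar t}\log\|v\|^2=\operatorname{dist}(v',\mathbb Cv)^2/\|v\|^2$. This proves the identity.

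For the upper bound, subtract $\log\|B\|^2$ from the logarithm and apply the Cauchy–Schwarz inequality. The remaining logarithm has second moment at most $r^C$, because $\|Bg'\|/\|B\|$ lies between the modulus of a standard complex Gaussian and $\|g'\|$.

For the lower bound, let $S=B^{-1}X^\top B-Y$, which is traceless. The integrand is at least $\operatorname{cond}(B)^{-2}\operatorname{dist}(Se,\mathbb Ce)^2$, where $e=g'/\|g'\|$. The squared distance has mean $\|S\|_F^2/r-\|S\|_F^2/(r(r+1))=\|S\|_F^2/(r+1)$. ∎

Let $u$ be an internal node other than the root, and let $g,g'$ be the pivots of its children. With $H_v=A_vJ_v$ we have

$$f=g^\top Bg',\qquad B=H_a^\top\operatorname{diag}(W_u)H_b,$$

where $W_u$ depends only on inputs outside the subtree of $u$. Let $\mathcal Q_{u,x}$ be the mean of $\mathcal Q_B$ over those inputs. Define

$$\Pi_{v,\alpha}=H_v^{-1}I_\alpha H_v,\qquad\mathcal T_{u,x}=\operatorname{span}\{(\Pi_{a,\alpha},\Pi_{b,\alpha}):1\le\alpha\le r\},$$

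where $I_\alpha$ projects onto coordinate $\alpha$. The space $\mathcal T_{u,x}$ is the same for every copy of the target.

**Lemma 6.** *With probability at least $1-\delta/4$ over the weights, the following holds for every such $u$. Whenever $\operatorname{cond}(H_a),\operatorname{cond}(H_b)\lesssim1$ and $\operatorname{tr}X=\operatorname{tr}Y$,*

$$\mathcal Q_{u,x}(X,Y)\lesssim\operatorname{dist}\big((X,Y),\mathcal T_{u,x}\big)^2\lesssim\mathcal Q_{u,x}(X,Y).$$

*Proof.* The matrix $X^\top B-BY$ vanishes on $\mathcal T_{u,x}$, so the first inequality follows from lemma 5.

For the second, let $u'$ be the sibling of $u$ and $m$ their parent. Then $W_u=Vg''$, where $g''$ is the pivot of $u'$ and $V=A_u^\top\operatorname{diag}(W_m)H_{u'}$. Here $W_m^\top$ is $w^\top$ times the Jacobian of $z_{\rm root}$ with respect to $z_m$. This Jacobian is independent of $w$ and has condition number at most $\mathcal M_1$.

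Apply the small-ball bound in the proof of lemma 1 to $w$, and lemma 1 itself to $\mathcal M_1$. We get $\operatorname{cond}(V)\lesssim1$ except with probability $\delta/(8N)$ over weights and inputs. By Markov's inequality, for all weights outside a set of probability $\delta/4$, every $u$ has $\Pr_x(\operatorname{cond}(V)\lesssim1)\ge1/2$.

Fix such a $V$, and let $W,W'$ be independent samples of $Vg''$. Each coordinate has variance $\gtrsim\|V\|^2$ given the others. So with probability at least $1/2$, all ratios $W_\beta/W_\alpha$ and $W'_\beta/W'_\alpha$ have modulus $\lesssim1$, and $|W_\beta/W_\alpha-W'_\beta/W'_\alpha|\gtrsim1$ for all $\alpha\ne\beta$.

Put $X^\circ=H_aXH_a^{-1}$ and $Y^\circ=H_bYH_b^{-1}$. On this event, lemma 5 gives

$$\mathcal Q_B\gtrsim\sum_{\alpha,\beta}\big|X^\circ_{\beta\alpha}W_\beta/W_\alpha-Y^\circ_{\alpha\beta}\big|^2,$$

and likewise for $W'$. The two sums together control every off-diagonal entry of $X^\circ$ and $Y^\circ$, and the diagonal of $X^\circ-Y^\circ$. They therefore control the distance from $\mathcal T_{u,x}$. ∎

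*Proof of theorem 2.* Fix $\rho=\Gamma^{-C}$, with $C$ chosen last. We process the heights $l=1,\dots,L-1$, maintaining the invariant that all matrices found so far have error at most $\rho$. No exponent hidden in $\lesssim$ below depends on $l$ or $\rho$.

*Good inputs.* Call $x$ *good for $u$* if the part of the learner's current network below $u$ has $\tilde{\mathcal M}_1(x)\le\Gamma_1$. Suppose all errors are $\lesssim\rho$, and $\mathcal M_2(x)\lesssim1$. Lemma 2 and eq. 4 then bound each $\tilde k_v$ by a fixed power of $k_v$ times the $\kappa$'s of the children of $v$. Thus $\tilde{\mathcal M}_1\le\mathcal M_2^C$. By eq. 3 we can fix $\Gamma_1\lesssim1$ such that a random $x$ is good for all $u$ simultaneously with probability at least $1/2$.

On a good input we may apply lemma 2 with the learner's network as the unperturbed one. It shows that the nearby copy of the target has features and Jacobians within relative distance $\lesssim\rho$ of the learner's. In particular lemma 6 applies.

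The learner tests goodness after replacing the pivots $g,g'$ by fresh Gaussian vectors. This leaves $\tilde J_a,\tilde J_b$ unchanged and makes the test independent of $g,g'$. Suppose $X,Y$ depend only on the non-pivot inputs below $u$, and have norm $\lesssim1$ on good inputs. By lemma 5,

$$\mathbb E\big[1_{\rm good}\log|y|^2\,\Phi_{X,Y}(g,g')\big]=\mathbb E\big[1_{\rm good}\,\mathcal Q_{u,x}(X,Y)\big]. \tag{8}$$

The noise drops out because $\mathbb E\Phi_{X,Y}=0$. The variable on the left has variance $\lesssim1$ by eq. 3. By polarization, the coefficients of the quadratic functions used below can all be estimated to accuracy $\rho^4$, with $(\Gamma/\rho)^C$ examples and total failure probability $\delta/8$.

*Adding a layer.* For $u$ of height $l$, estimate the Hermitian form

$$\mathcal I(X,Y)=\mathbb E\big[1_{\rm good}\,\mathcal Q_{u,x}(\tilde J_a^{-1}X\tilde J_a,\ \tilde J_b^{-1}Y\tilde J_b)\big]$$

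on the subspace $\operatorname{tr}X=\operatorname{tr}Y$. Put $A'=A_aG_a^{-1}$ and $B'=A_bG_b^{-1}$. Let $\mathcal T^0$ be the $r$-dimensional space of pairs $(A'^{-1}DA',B'^{-1}DB')$ with $D$ diagonal. On good inputs $\tilde J_a(G_aJ_a)^{-1}$ is within $\lesssim\rho$ of the identity, and likewise for $b$. Lemma 6 therefore gives, for pairs of unit norm,

$$\sqrt{\mathcal I}\lesssim\operatorname{dist}(\cdot,\mathcal T^0)+\rho,\qquad\operatorname{dist}(\cdot,\mathcal T^0)\lesssim\sqrt{\mathcal I}+\rho .$$

By the first inequality, the $r$ lowest eigenvalues of the estimated form are $\lesssim\rho^2$. By the second, their eigenspace is within $\lesssim\rho$ of $\mathcal T^0$.

Draw a standard Gaussian element $(X,Y)$ of this eigenspace. Except with probability $\delta/(8N)$, it is within $\lesssim\rho$ of an element of $\mathcal T^0$ whose matrix $D$ has diagonal entries separated by $\gtrsim1$. Since $\operatorname{cond}(A'),\operatorname{cond}(B')\lesssim1$, perturbation theory for simple eigenvalues applies. The unit left eigenvectors of $X$ and $Y$, paired by nearest eigenvalues, are within $\lesssim\rho$ of the normalized rows of $A'$ and $B'$, up to phases and a common permutation.

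Take these eigenvectors as the rows of $\tilde A_a$ and $\tilde A_b$. The entries of the normalized true rows have modulus $\gtrsim1$, so the new error is $\lesssim\rho$.

*Restoring the invariant.* Parameterize all current matrices as $A^\theta_v=\tilde A_v\circ(1+\theta_v)$. Some $\theta^*$ gives an exact copy $A^*$ of the target, and $\|\theta^*\|\le\rho_1$ for a known $\rho_1\lesssim\rho$.

On good inputs, lemma 2 shows that $\theta\mapsto\Pi^\theta_{v,\alpha}$ is holomorphic and of norm $\lesssim1$ on a polydisc of radius $\gtrsim1$. Let $\Lambda^\theta_{v,\alpha}$ be its first-order Taylor polynomial at $0$. The learner can compute it by the chain rule, and it has trace one. Cauchy's estimates show that its coefficients are $\lesssim1$, and that $\|\Pi^\theta_{v,\alpha}-\Lambda^\theta_{v,\alpha}\|\lesssim\rho^2$ when $\|\theta\|\le\rho_1$.

Using eq. 8, estimate the convex quadratic function

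$$\mathcal F(\theta)=\sum_{u:\ 1\le\text{height}(u)\le l}\ \sum_\alpha\mathbb E\big[1_{\rm good}\,\mathcal Q_{u,x}(\Lambda^\theta_{a,\alpha},\Lambda^\theta_{b,\alpha})\big].$$

Discard any negative eigenvalues of the estimated quadratic part, and minimize over $\|\theta\|\le\rho_1$ to accuracy $\rho^4$. Lemma 6 gives $\mathcal F(\theta^*)\lesssim\rho^4$. Hence the minimizer $\theta$ also has $\mathcal F(\theta)\lesssim\rho^4$.

By the other half of lemma 6, there is a single input $x$, good for all $u$, at which every pair $(\Pi^\theta_{a,\alpha},\Pi^\theta_{b,\alpha})$ is within $\lesssim\rho^2$ of $\mathcal T_{u,x}$. Fix this $x$, and put $S_v=H^\theta_v(H^*_v)^{-1}$. Then $\|S_v-I\|\lesssim\rho$, and each $S_v^{-1}I_\alpha S_v$ is within $\lesssim\rho^2$ of a diagonal matrix. The $(\alpha,\beta)$ entry of $S_v^{-1}I_\alpha S_v$ is $(S_v^{-1})_{\alpha\alpha}(S_v)_{\alpha\beta}$. So $S_v$ is within $\lesssim\rho^2$ of its diagonal part $D'_v$.

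We have $h^\theta_v=S_vh^*_v$, and the coordinates of $h^*_v$ have ratios $\lesssim1$. Thus $h^\theta_v$ agrees with $D'_vh^*_v$ up to coordinatewise relative error $\lesssim\rho^2$. If $v$ has children $a,b$, then $H_v=A_v\operatorname{diag}(h_b)H_a$, and therefore

$$A^\theta_v=S_vA^*_v\operatorname{diag}(h^*_b)\,S_a^{-1}\operatorname{diag}(h^\theta_b)^{-1}.$$

This is within $\lesssim\rho^2$ of $D'_vA^*_v(D'_aD'_b)^{-1}$. At a leaf, $A^\theta_v=S_vA^*_v$ is within $\lesssim\rho^2$ of $D'_vA^*_v$.

These comparison matrices form a copy of the target, and their entries have modulus $\gtrsim1$. So $A^\theta$ has error $\lesssim\rho^2$, which is at most $\rho$ when $\rho$ is small enough. Finally, rescale channels from the bottom up to restore unit rows. This preserves entrywise relative errors, and the invariant holds again.

After height $L-1$, lemma 3 finishes the proof. ∎

### A.4 Proof of Theorem 3

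*(a)* The law of $F$ is unchanged when independent Haar orthogonal matrices act on the $N$ inputs. Also, $F$ is odd in each input. Spherical harmonics of any odd degree form an irreducible representation of $O(r)$ of dimension at least $r$. So $F$ lies in a sum of irreducible representations of $O(r)^N$, each of dimension at least $r^N$. Schur orthogonality gives $\mathbb E\langle\varphi,F\rangle^2\le r^{-N}$ whenever $\|\varphi\|_{L^2}\le1$.

Fix the algorithm's coins and answer every query with $0$. Apply Chebyshev's inequality to the resulting queries and to the output. The probability that any of them has correlation above $r^{-N/4}$ in modulus is at most $(r^{N/4}+1)r^{-N/2}\le2r^{-N/4}$.

*(b)* For $s\in\{\pm1\}^N$ with $s_1=1$, let $f_s=\operatorname{Re}\prod_j(x_{j,1}+\mathrm i\,s_jx_{j,2})$. A complex multiplication uses four real products, so $f_s$ is a network of the stated kind.

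In polar coordinates $f_s=\varrho\cos\psi_s$, where $\varrho$ is the product of the radii and $\psi_s$ is the signed sum of the angles. The $\psi_s$ are uniform, pairwise independent, and independent of $\varrho$. Hence the $f_s$ are orthogonal and have equal norms, and one output can be within relative error $1/2$ of at most one of them.

Regard a query $\varphi$ as a function of $x$ and $t=y/\varrho\in[-2,2]$. Let $p_\psi(t)$ be the density of $\zeta\cos\psi$, replaced by zero if $|\cos\psi|<\tau/4$. The functions $\chi_s=p_{\psi_s}-\mathbb E_\psi p_\psi$ are pairwise orthogonal under the product of Gaussian measure and Lebesgue measure on $[-2,2]$. They satisfy $\|\chi_s\|^2\le2/\tau$, while $\|\varphi\|^2\le4$.

Answer each query as if $\psi$ were independent of $x$. This answer is off by at most $|\langle\varphi,\chi_s\rangle|+\tau/2$. By Bessel's inequality it is invalid for at most $32/\tau^3$ values of $s$. All targets for which the $n$ answers are valid lead to the same output. ∎

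## Appendix B. Related Work

The architecture, its tensor interpretation and the emphasis on typical weights are due to Cohen, Sharir and Shashua (2016).

Closely related formats can be reconstructed when the learner chooses its evaluation points (Beimel et al., 2000; Ballani et al., 2013). Such methods evaluate the function many times with most inputs held fixed, which random examples do not allow. Guarantees for tensor completion from random entries, such as those of Barak and Moitra (2016) and Cai et al. (2022), use on the order of $M^{N/2}$ observations for order $N$ and mode dimension $M$. Recovery from dense Gaussian measurements needs few observations (Rauhut et al., 2017), but each measurement tensor has $M^N$ entries. These are different observation models from ours, in which each measurement is a random rank-1 tensor. Furman et al. (2026) show that tree tensor networks are hard to learn from random entries in the worst case.

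For ordinary activations, Daniely et al. (2023b) learn random networks of constant depth to any constant accuracy by low-degree approximation. That approach is unavailable for our targets. Provable learning of deep hierarchies has recently been obtained for hierarchical models (Daniely, 2026) and random grammars (Ren et al., 2026a), and Ren et al. (2026b) give an algorithmic separation between constant and logarithmic depth. Those works analyze the training of neural networks on particular hierarchical target classes. Our algorithms are specialized, and our targets are perturbations of arbitrary bounded weights in a given architecture.

Several ingredients have precedents:

- Smoothed analysis of CP decomposition is due to Bhaskara et al. (2014).
- Transforming labels to escape correlational lower bounds appears in Chen and Meka (2020) and Damian et al. (2024). Taking logarithms to linearize a rank-1 tensor is folklore.
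- Correlating labels with derivatives of the input density follows Janzamin et al. (2015).
- Recovering a polynomial from the Lie algebra of its symmetries is an idea of Kayal (2012), who assumes query access.
- The diagonalization step is Jennrich's method (Harshman, 1970), and the positivity in lemma 5 is the classical positivity of the Fubini–Study form.
- Correcting lower layers after adding higher ones is similar in spirit to Allen-Zhu and Li (2023).
- The proof of thm. 3 uses the standard orthogonality method for statistical queries.

What we believe to be new is the use of the zeros and the curvature of $\log|f|$ to identify one pooling node inside an otherwise unknown network, together with the two arguments that keep the total cost singly exponential in the depth.
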